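# On recovering the service cost function from the optimal cost–delay tradeoff of the state dependent M/M/1 queue

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an M/M/1 queue with arrival rate $\lambda$ and queue length dependent service rates in $[0,r]$, where $\lambda<r$ are known. A continuous, increasing, convex service cost function $c$ determines an optimal tradeoff curve between average cost and average delay. We ask whether the curve determines $c$. Optimal policies need no positive rate below an explicit threshold $\mu_*\le\lambda$, so we call $c$ identifiable if its exact curve determines $\mu_*$ and the values of $c$ on $[\mu_*,r]$.

Let $\rho=\lambda/r$. We show that all cost functions are identifiable if and only if the polylogarithm $\mathrm{Li}_s(\rho)=\sum_{n\ge1}\rho^nn^{-s}$ has no zero with $\operatorname{Re}s>0$. This holds for $\rho\le1/\sqrt3$ and fails for $\rho\ge0.68$. More generally, for $0\le\alpha<1$, all costs with $c(r)-c(\mu)=o((r-\mu)^\alpha)$ are identifiable if and only if there is no zero with $\operatorname{Re}s>\alpha/(1-\alpha)$. In particular, a cost with finite slope at $r$ is identifiable at every load.

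If the arrival rate is controlled instead, and may be set to zero, then every continuous, increasing, concave utility is identifiable in the analogous sense. If both rates are controlled, with zero arrival rate again allowed, then the tradeoff surface determines the whole cost function, and the utility of arrival rates up to $r$.

## 1 Introduction

We study an inverse problem for a single server queue with controllable rates. A policy $\gamma$ serves at rate $\mu(q)\in[0,r]$ when $q$ customers are present, and pays $c(\mu(q))$ per unit time. Let $\overline C(\gamma)$ and $\overline Q(\gamma)$ be its average cost rate and average queue length. The optimal tradeoff curve is

$$Q^*(c_c)=\inf\{\overline Q(\gamma):\overline C(\gamma)\le c_c\},\qquad c_c>c(\lambda).\tag{1}$$

By Little's law, $Q^*/\lambda$ is the minimum average delay.

Vineeth and Mukherji [1] showed that the left end of this curve reflects the shape of $c$ at $\lambda$. Put $V=c_c-c(\lambda)$ and let $V\downarrow0$. For piecewise linear $c$, the curve stays bounded, grows as $\log(1/V)$, or grows as $1/V$, according as $\lambda$ lies in the first segment, in a later segment, or at a corner. For $c''(\lambda)>0$ it grows at least as $1/\sqrt V$. An observer who sees only the curve therefore learns something about $c$. We ask how much the whole curve reveals. For instance, do the average power and average delay of an optimally operated server, recorded at all operating points, determine the power that it draws at each speed?

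As an example, let $r=1$ and $c(\mu)=\mu^2$. Replacing $c$ by its chord on $[0,\lambda/2]$ leaves the curve unchanged. We show that any cost function with this curve must equal $\mu^2$ on $[\lambda/2,1]$. For $\lambda=0.5$, the corresponding statement holds for every cost function. For $\lambda=0.7$ it does not: there are two cost functions, differing arbitrarily close to the top rate, whose curves coincide everywhere.

### 1.1 Related work

Earlier work on this model treats the forward problem. George and Harrison [2] and Ata and Shneorson [3] derive optimality equations and monotone optimal policies. Our recursion (4) is a form of their equations. The square root lower bound originates with Berry and Gallager [4], and Kim and Randhawa [5] obtain related orders for dynamic pricing.

For arrival rate control, Qu and Varma [6] prove matching bounds of order $1/\sqrt V$. They also write the reward in terms of ratios of consecutive stationary probabilities, as we do in (2). Read backwards, their bounds determine the second derivative of a smooth, strictly concave utility at one point, within a factor of 56. We recover the function exactly on the range of rates that optimal policies need, without smoothness assumptions.

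Inverse optimal control usually starts from an observed policy. See Kalman [7], the survey [8], and, for an information-theoretic version involving the M/M/1 queue, [9]. Here no policy is observed. Ahmed and Guan [10] fit the objective of a linear program to one prescribed optimal value. We know of no earlier uniqueness or non-uniqueness theorem for the tradeoff curve of a queue.

The link between sums of dilates and Dirichlet series is classical; see [11]. We use the inversion theorem of Hewitt and Williamson [12]. Zeros of $s\mapsto\mathrm{Li}_s(\rho)$ were studied by Fornberg and Kölbig [13]. Detecting zeros by twisting with the Liouville function is an idea of Bohr and Turán [14].

### 1.2 Overview and contributions

Section 2 recalls the three control problems of [1]. Section 3 puts them in a common form and identifies the part of the cost function that can affect the curve. Section 4 contains the main result, Proposition 4.4, which is an exact criterion for identifiability under service rate control. Sections 5 and 6 treat arrival rate control and joint control. Sections 7 and 8 discuss and summarize the results. Longer proofs are in the appendix.

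### 1.3 Notation and conventions

The letter $C$ denotes a positive constant that may change from line to line. The superdifferential of a concave function $\psi$ is $\partial\psi$, and $\zeta$ is the Riemann zeta function. Empty products and $0^0$ equal $1$.

## 2 System model

The queue length is a birth death process with birth rates $\lambda(q)$ and death rates $\mu(q)$, where $\mu(0)=0$. As in [1], a policy is *admissible* if it is stable, $\mu(q)$ is non-decreasing, and $\lambda(q)$ is non-increasing. Tradeoff curves are defined over admissible policies. If $\pi$ is the stationary distribution, then

$$\overline Q=\sum_q\pi(q)q,\qquad\overline C=\sum_q\pi(q)c(\mu(q)),\qquad\overline U=\sum_q\pi(q)u(\lambda(q)).$$

We make the following assumptions throughout.

**C1:** A cost function $c:[0,r]\to\mathbb R_+$ is continuous, strictly increasing and convex, with $c(0)=0$.

**U1:** A utility function $u:[0,r_a]\to\mathbb R_+$ is continuous, strictly increasing and concave, with $u(0)=0$.

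We keep the names used in [1] for the three problems.

- **$\mu$-CHOICE.** The arrival rate is fixed at $\lambda\in(0,r)$, and the curve is (1).
- **$\lambda$-CHOICE.** The service rate is fixed at $\mu\in(0,r_a)$, and $\lambda(q)\in[0,r_a]$. The curve is $\inf\{\overline Q:\overline U\ge u_c\}$, for $u_c<u(\mu)$.
- **$\lambda\mu$-CHOICE.** Both $\lambda(q)\in[0,r_a]$ and $\mu(q)\in[0,r]$ are chosen. The tradeoff surface is $\inf\{\overline Q:\overline C\le c_c,\ \overline U\ge u_c\}$, for $c_c,u_c\ge0$.

Deleting transient states at the bottom of the state space lowers $\overline Q$ and preserves $\overline C$ and $\overline U$. We may therefore assume $\mu(q)>0$ for $q\ge1$.

## 3 Problem formulation

Put $x_q=\lambda(q-1)/\mu(q)$, so that $\pi(q)=\pi(q-1)x_q$. For a function $F$, define

$$\overline F=\sum_{q\ge0}\pi(q)F(x_{q+1}).\tag{2}$$

For $\mu$-CHOICE, $\overline C=\overline F$ with $F(x)=x\,c(\lambda/x)$ on $I=[\rho,\infty)$, where $\rho=\lambda/r$. For $\lambda$-CHOICE, $-\overline U=\overline F$ with $F(x)=-u(\mu x)$ on $I=[0,r_a/\mu]$, and we put $\rho=0$.

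Both are instances of the following *common form*. The set $I$ is a closed interval with left endpoint $\rho\in[0,1)$ and with $1$ in its interior. The function $F$ is bounded, continuous, convex and non-increasing on $I$. Either $\rho>0$ or $F(0)>F(1)$. Admissible policies are stable non-increasing sequences $(x_q)$ in $I$. The curve is $Q^*(\xi)=\inf\{\overline Q:\overline F\le\xi\}$, for $\xi>F(1)$. Equality of curves includes equality of their domains.

**Definition 3.1 (Equivalence).** Let $z_*$ be the maximum of $(F(1)-F(x))/x$ over $x\in I$ with $x\ge1$, and let $x_*$ be the least maximizer. Two functions on $I$ are *equivalent* if they have the same $x_*$ and agree on $[\rho,x_*]$.

For cost functions, this means that they have the same $\mu_*$ and agree on $[\mu_*,r]$, where

$$\mu_*=\text{the largest maximizer of }\ \mu\,c(\lambda)/\lambda-c(\mu)\ \text{ on }[0,\lambda].$$

For utility functions, it means that they have the same $\lambda_*$ and agree on $[0,\lambda_*]$, where $\lambda_*$ is the least maximizer of $(u(\lambda)-u(\mu))/\lambda$ on $[\mu,r_a]$.

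**Definition 3.2 (Identifiability).** Fix the uncontrolled rate and the interval of controlled rates. A cost function is *identifiable* if every cost function with the same curve is equivalent to it. The same term applies to utility functions and to the common form.

For a holding cost $h>0$, let $g(h)=\inf(\overline F+h\overline Q)$ over admissible policies. For $z\ge0$, put

$$\psi(z)=\inf_{x\in I}\{F(x)+xz\},\qquad f(z)=F(\rho)+\rho z-\psi(z).\tag{3}$$

Then $\psi$ is concave and non-decreasing, while $f$ is convex and decreases to $0$.

An *orbit* with parameters $(h,g)$ is a sequence with $z_0=0$, $z_q>0$ for $q\ge1$, $z_q\to\infty$ and $z_q=O(q)$, which satisfies

$$z_q=hq-g+\psi(z_{q+1}),\qquad q\ge0.\tag{4}$$

**Lemma 3.3.** For each $h>0$, an orbit exists if and only if $g=g(h)$. It is unique, and each $z_q$ is continuous in $h$. Every policy with $x_q\in\partial\psi(z_q)$ for all $q\ge1$ is admissible and attains $g(h)$. With $t=h/(1-\rho)$, we have $z_q=qt+e_q$, where $0=e_0\le e_1\le\dots\le f(0)/(1-\rho)$ and

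$$e_q=\sum_{n\ge1}\rho^{n-1}\big(f(z_n)-f(z_{q+n})\big),\tag{5}$$

$$g(h)=F(\rho)+\rho t-(1-\rho)\sum_{n\ge1}\rho^{n-1}f(z_n).\tag{6}$$

**Lemma 3.4.** The curve $Q^*$ and the function $g$ determine each other. Also, $g(0+)=F(1)$.

**Lemma 3.5.** The number $z_*$ is the unique solution of $\psi(z)=F(1)$. We have $z_1(h)>z_*$, and $z_1(h)\to z_*$ as $h\downarrow0$. Two functions are equivalent if and only if they have the same $z_*$ and the same $\psi$ on $[z_*,\infty)$. In particular, equivalent functions have the same curve.

These lemmas are proved in Appendices A.1–A.3. By Lemma 3.5, no curve can determine more than an equivalence class.

## 4 Analysis of $\mu$-CHOICE

Define

$$L(s)=\sum_{n\ge1}\rho^{n-1}n^{-s},\qquad\sigma^*(\rho)=\sup\{\operatorname{Re}s:L(s)=0\}.$$

The function $L$ is entire, and $\rho L(s)=\mathrm{Li}_s(\rho)$.

**Observations regarding $L(s)$:** For large $h$, the queue length is nearly geometric with ratio $\rho$, and $z_n$ is close to $nt$. By (6), the curve then reveals approximately $\sum_n\rho^{n-1}f(nt)$. This operation multiplies $t^{-s}$ by $L(s)$. A zero of $L$ with positive real part thus gives a decaying oscillation in $f$ that is invisible to first order. The proofs show that this is the only obstruction, and that it leads to exact coincidences along the whole curve.

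### 4.1 Zeros of the polylogarithm

**Lemma 4.1.** Let $0\le\rho<1$.

1. There are $\omega_k\to\infty$ such that $L(s\pm i\omega_k)\to L(s)$ locally uniformly.
2. We have $1/L(s)=\sum_nb_nn^{-s}$, with $\sum_n|b_n|n^{-\theta}<\infty$ for every $\theta>\sigma^*(\rho)$.
3. We always have $\sigma^*(\rho)\le2$. Moreover, $\sigma^*(\rho)\le0$ for $\rho\le1/\sqrt3$, $\sigma^*(\rho)>0$ for $\rho\ge0.68$, and $\sigma^*(\rho)\to1$ as $\rho\uparrow1$.

See Appendix A.4 for the proof.

### 4.2 Uniqueness and non-uniqueness

**Lemma 4.2.** In the common form, suppose that $f(z)=o(z^{-\sigma})$ as $z\to\infty$, for some $\sigma\ge\max(0,\sigma^*(\rho))$. Then $F$ is identifiable.

The proof, in Appendix A.5, first recovers $\psi$ for large $z$ and then works downward.

**Lemma 4.3.** For $\mu$-CHOICE, suppose that $0\le\sigma<\sigma^*(\rho)$. Then there are two cost functions, both with $f(z)=o(z^{-\sigma})$, that have the same curve and differ in every neighbourhood of $r$.

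The construction is in Appendix A.6. Its main difficulty is the limit $c_c\downarrow c(\lambda)$, where unboundedly many states contribute and convexity could be lost. We overcome this by combining many zeros of $L$ and using the Borsuk–Ulam theorem to make the two costs agree to high order at $\lambda$.

### 4.3 The criterion for identifiability

For $0\le\alpha<1$, let $\mathcal C_\alpha$ be the set of cost functions with $c(r)-c(\mu)=o((r-\mu)^\alpha)$ as $\mu\uparrow r$. Thus $\mathcal C_0$ contains all cost functions.

**Proposition 4.4.** For $\mu$-CHOICE with load $\rho=\lambda/r$, and for $0\le\alpha<1$, the following are equivalent.

1. Every $c\in\mathcal C_\alpha$ is identifiable among all cost functions.
2. $\mathrm{Li}_s(\rho)\ne0$ whenever $\operatorname{Re}s>\alpha/(1-\alpha)$.

If they fail, then $\mathcal C_\alpha$ contains two inequivalent cost functions with the same curve.

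*Proof.* Put $\sigma=\alpha/(1-\alpha)$. Membership in $\mathcal C_\alpha$ means that $F(\rho)-F(x)=o((x-\rho)^\alpha)$. We have

$$f(z)=\max_x\{F(\rho)-F(x)-(x-\rho)z\},$$

and the maximizers tend to $\rho$ as $z\to\infty$. Since $\varepsilon w^\alpha-wz\le\varepsilon^{1/(1-\alpha)}z^{-\sigma}$ for $w\ge0$, membership implies $f(z)=o(z^{-\sigma})$. The converse follows by taking $z=\varepsilon(x-\rho)^{\alpha-1}$. Now apply Lemmas 4.2 and 4.3. ∎

Combining this with Lemma 4.1(3) gives the following.

**Proposition 4.5.** For $\mu$-CHOICE:

1. Every $c\in\mathcal C_{2/3}$ is identifiable at every load. This includes every cost function with finite slope at $r$, and hence every piecewise linear one.
2. All cost functions are identifiable if $\rho\le1/\sqrt3$. Some are not if $\rho\ge0.68$.
3. Fix $\alpha\ne1/2$. For $\rho$ sufficiently close to $1$, all members of $\mathcal C_\alpha$ are identifiable if and only if $\alpha>1/2$.

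## 5 Analysis of $\lambda$-CHOICE

Here arrivals can be shut off, so $\rho=0$ and $L\equiv1$. Lemma 4.2 applies with $\sigma=0$, even to utilities with infinite slope at zero, such as $\sqrt\lambda$. Together with Lemma 3.5, it gives the following.

**Proposition 5.1.** For $\lambda$-CHOICE, two utility functions have the same curve if and only if they have the same $\lambda_*$ and agree on $[0,\lambda_*]$.

For $u(\lambda)=\sqrt\lambda$, for example, $\lambda_*=\min(4\mu,r_a)$.

## 6 Analysis of $\lambda\mu$-CHOICE

Under joint control there are two unknown functions. Varying the utility constraint varies the throughput, and this exposes the low service rates as well.

**Proposition 6.1.** For $\lambda\mu$-CHOICE with known $r$ and $r_a$, the tradeoff surface determines $c$ on $[0,r]$ and $u$ on $[0,\min(r,r_a)]$.

Appendix A.7 contains the proof.

## 7 Discussion

When $c$ has finite slope at $r$, recovery is explicit. In that case $\psi(z)=F(\rho)+\rho z$ for large $z$, and $F(\rho)$ can be read from (6). Iterating (4) gives

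$$\psi^{-1}(g)=h-g+\psi\big(2h-g+\psi(3h-g+\cdots)\big),\qquad g=g(h).$$

The right side evaluates $\psi$ only at points exceeding $\psi^{-1}(g)$ by at least $h$. Decreasing $h$ therefore uncovers $\psi$ one interval at a time, as in layer stripping methods for other inverse problems. A Legendre transform then gives $c$ on $[\mu_*,r]$.

Our results concern exact curves, and we give no stability estimate for noisy data. Proposition 4.4 holds at every load, but we have not determined the sign of $\sigma^*(\rho)$ for $1/\sqrt3<\rho<0.68$. When the criterion fails for a class, we do not decide identifiability for each of its members.

## 8 Summary and conclusions

The tradeoff curve determines the cost of every service rate that optimal policies need, unless the cost is steep at the top rate and the load is high. The zeros of the polylogarithm give the exact boundary for the classes $\mathcal C_\alpha$. The table collects the results, under C1 and U1.

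| Control | Class of functions | What the tradeoff determines |
|---|---|---|
| Service rate | Finite slope at $r$ | $c$ on $[\mu_*,r]$, at every load |
| Service rate | All cost functions | The same if $\rho\le1/\sqrt3$; counterexamples exist if $\rho\ge0.68$ |
| Service rate | $\mathcal C_\alpha$ | The same for the whole class exactly when $\sigma^*(\rho)\le\alpha/(1-\alpha)$ |
| Arrival rate | All utility functions | $u$ on $[0,\lambda_*]$ |
| Both rates | All pairs $(c,u)$ | $c$ on $[0,r]$ and $u$ on $[0,\min(r,r_a)]$ |

## Appendix A: Proofs

### A.1 Proof of Lemma 3.3

The sequences with $0=e_0\le e_1\le\dots\le f(0)/(1-\rho)$ form a convex set, compact in the product topology. With $z_q=qt+e_q$, the right side of (5) maps this set continuously into itself. The Schauder–Tychonoff theorem gives a fixed point. Substitution shows that it is an orbit, with $g$ equal to the right side of (6).

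For any orbit and any stable policy with finite mean, (3) and (4) give

$$F(x_{q+1})+x_{q+1}z_{q+1}\ge z_q+g-hq.$$

Multiply by $\pi(q)$ and sum. The terms in $z$ cancel, so $\overline F+h\overline Q\ge g$. Equality holds if $x_q\in\partial\psi(z_q)$ for all $q\ge1$. Such a policy has $x_q\to\rho$, so it is stable and has finite mean. Hence every orbit has the same $g$. The orbit constructed above is strictly increasing, so its policies are admissible, and $g=g(h)$.

We next record a comparison formula. Let $(z_q)$ and $(\tilde z_q)$ satisfy (4), from some index on, for $\psi$ and $\tilde\psi$ respectively, with the same $\rho,h,g$. Suppose that both tend to infinity and are $O(q)$. Put $d=\tilde\psi-\psi$ and $\delta_q=\tilde z_q-z_q$. Let $p_n$ be the slope of $\tilde\psi$ between $z_n$ and $\tilde z_n$, or its right derivative if these coincide. Then $\delta_q=p_{q+1}\delta_{q+1}+d(z_{q+1})$ and $p_n\to\rho$. Therefore

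$$\delta_q=\sum_{n>q}p_{q+1}\cdots p_{n-1}\,d(z_n).\tag{7}$$

Taking $d=0$ proves uniqueness. Continuity in $h$ follows from uniqueness and compactness. ∎

### A.2 Proof of Lemma 3.4

Jensen's inequality gives $\overline F\ge F(1-\pi(0))\ge F(1)$. Constant policies with $x\uparrow1$ approach this bound. Hence $g(0+)=F(1)$ and

$$g(h)=\inf_{\xi>F(1)}\{\xi+hQ^*(\xi)\}.$$

It remains to prove that $Q^*(\xi)=\sup_{h>0}(g(h)-\xi)/h$. The inequality $\ge$ is immediate. If $\xi\ge F(\rho)$, the policy $x\equiv\rho$ is feasible. Its mean $\rho/(1-\rho)$ is the limit of $(g(h)-\xi)/h$ as $h\to\infty$, so equality holds.

Let $F(1)<\xi<F(\rho)$. Let $J(h)$ be the set of values of $\overline F$ on the compact connected set $\prod_q\partial\psi(z_q(h))$. On these sets $x_q\to\rho$ uniformly, locally uniformly in $h$. By dominated convergence, $J(h)$ is a compact interval and $J$ has a closed graph. Also, $J(h)$ tends to $F(1)$ as $h\downarrow0$, and to $F(\rho)$ as $h\to\infty$. By connectedness of $(0,\infty)$, some $J(h)$ contains $\xi$. The corresponding policy has $\overline Q=(g(h)-\xi)/h$. ∎

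### A.3 Proof of Lemma 3.5

We have $F(x)+xz_*\ge F(1)$ on $I$, with equality at $x_*$. So $\psi(z_*)=F(1)$ and $x_*\in\partial\psi(z_*)$.

The functions $\psi$ and $g$ are concave and non-decreasing, and both have supremum greater than $F(1)$. Each is strictly increasing until it reaches its supremum. Since $\psi(z_1(h))=g(h)$ and $g(0+)=F(1)$, the assertions about $z_*$ and $z_1$ follow.

For $z\ge z_*$, the infimum in (3) is attained in $[\rho,x_*]$. Also $z_*=(F(1)-F(x_*))/x_*$. Thus the equivalence class determines $z_*$ and $\psi$ on $[z_*,\infty)$.

Conversely, $x_*=\max(1,\psi'(z_*+))$. For $x\le x_*$, the function $\psi(z)-xz$ is non-decreasing on $[0,z_*]$. Convex duality therefore gives $F(x)=\sup_{z\ge z_*}\{\psi(z)-xz\}$.

Finally, equivalent functions have the same orbits, hence the same $g$, and hence the same curve. ∎

### A.4 Proof of Lemma 4.1

Part 1 follows from Dirichlet's theorem on simultaneous approximation. For $\operatorname{Re}s\ge2$ we have $|L(s)-1|\le\zeta(2)-1<1$, so $\sigma^*\le2$.

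For part 2, we use the following theorem [12]. If a Dirichlet series converges absolutely and is bounded away from zero on $\operatorname{Re}s\ge\theta$, then its reciprocal is a Dirichlet series converging absolutely there.

Suppose that $L(\theta_k+i\tau_k)\to0$ with $\sigma^*<\theta\le\theta_k\le2$. A subsequence of $L(\cdot+i\tau_k)$ converges locally uniformly to a nonzero entire function with a zero in $[\theta,2]$. By Hurwitz's theorem, $L$ has a zero with real part greater than $\sigma^*$, a contradiction. So the cited theorem applies.

For part 3, expand $(1-\rho2^{-s})L(s)$ as a Dirichlet series. Apart from the leading $1$, the absolute values of its coefficients sum to

$$\sum_{k\ge1}\rho^{2k}+\sum_{k\ge1}(\rho^k-\rho^{2k-1})=\frac{2\rho^2}{1-\rho^2}.$$

This is at most $1$ for $\rho\le1/\sqrt3$, and then $\sigma^*\le0$.

Let $\Omega(n)$ count the prime factors of $n$ with multiplicity, and put

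$$P_\theta(w)=\sum_nw^{\Omega(n)}\rho^{n-1}n^{-\theta}.$$

If $\theta>\sigma^*$ and $|w|\le1$, then $P_\theta(w)\sum_nw^{\Omega(n)}b_nn^{-\theta}=1$. So $P_\theta(w)\ne0$.

Let $N=1/(1-\rho)$ and $\theta>\max(0,\sigma^*)$. Then $P_\theta(0)=1$ and $|P_\theta|\le N$ on the unit disc. Carathéodory's inequality for $\log P_\theta$ gives

$$\sum_{p\text{ prime}}\rho^{p-1}p^{-\theta}=P_\theta'(0)\le2\log N.$$

For $N\ge17$ there are at least $N/\log N$ primes up to $N$ [15], and each has $\rho^{p-1}\ge1/e$. Therefore $N^{1-\theta}\le2e\log^2N$. This gives $\liminf_{\rho\uparrow1}\sigma^*\ge1$. It also gives $\sigma^*>0$ for $N\ge150$, where $N>2e\log^2N$.

As $\rho\uparrow1$, we have $L\to\zeta$ uniformly on $\operatorname{Re}s\ge1+\varepsilon$, and $\zeta$ is bounded away from zero there. Thus $\sigma^*\to1$.

Finally, let $0.68\le\rho\le149/150$, and put $\Lambda(n)=\sum_{k\le n}(-1)^{\Omega(k)}$. We use the fact that $\Lambda(n)\le0$ for $2\le n\le10^4$; the first exception is $n=906150257$ [16]. Summation by parts and the first thirteen values of $\Lambda$ give

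$$\frac{P_0(-1)}{1-\rho}\le1-\rho^2-\rho^4-\rho^6-2\rho^7-\rho^8-\rho^{10}-2\rho^{11}-3\rho^{12}+\sum_{n>10^4}n\rho^{n-1}.$$

The polynomial is below $-0.03$, and the last sum is below $10^{-20}$. Since $P_\theta(-1)\to1$ as $\theta\to\infty$, it vanishes at some $\theta>0$. Hence $\sigma^*>0$. ∎

### A.5 Proof of Lemma 4.2

Let $\tilde F$ have the same curve as $F$, and hence the same $g$. Letting $t\to\infty$ in (6) gives $\tilde F(\rho)=F(\rho)$. Then (6) gives $\tilde f(t+C)\le f(t)/(1-\rho)$. Consequently,

$$d=\tilde\psi-\psi=f-\tilde f=o(z^{-\sigma}).$$

By convexity, $|f'|+|\tilde f'|=O(z^{-1-\sigma})$.

Taking $q=0$ in (7), we obtain for every $h>0$

$$\sum_{n\ge1}W_n\,d(z_n)=0,\qquad\rho^{n-1}\le W_n\le(\rho+C/t)^{n-1}.\tag{8}$$

Put $E(t)=\sum_n\rho^{n-1}d(nt)$. Since $0\le z_n-nt\le C$, subtracting (8) shows that for $t\ge T$, with $T$ large,

$$|E(t)|\le\sum_n\rho^{n-1}\int_0^C|d'(nt+w)|\,dw+\frac Ct\sup_{z\ge t}|d(z)|.\tag{9}$$

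In particular, $E(t)=O(t^{-1-\sigma})$.

**Step 1: inversion.** We show that

$$d(t)=\sum_nb_nE(nt)\qquad(t>T).\tag{10}$$

For this step, replace $d$ by $0$ on $(0,T)$, and define $E$ accordingly. Then $E$ vanishes faster than any power at $0$.

The Mellin transform $\hat d(s)=\int_0^\infty d(z)z^{s-1}dz$ is holomorphic for $\operatorname{Re}s<\sigma$, and $\hat E=L\hat d$ there. The transform $\hat E$ is holomorphic for $\operatorname{Re}s<\sigma+1$ and bounded on closed vertical substrips. By Lemma 4.1(2), the right side $d_1$ of (10) has Mellin transform $\hat E/L$ on $\sigma<\operatorname{Re}s<\sigma+1$.

Since $d=o(z^{-\sigma})$, we have $\hat d(\sigma-\varepsilon+i\omega)=o(1/\varepsilon)$ as $\varepsilon\downarrow0$. So $\hat E/L$ has no pole on $\operatorname{Re}s=\sigma$ either.

For $\tau>0$, integrate $(\hat E/L)(s)e^{\tau s^2}t^{-s}$ around the rectangle with sides $\operatorname{Re}s=\sigma\pm\frac12$ and $\operatorname{Im}s=\pm\omega_k$. We have $L\ge1$ on the real axis, so Lemma 4.1(1) shows that the horizontal contributions tend to zero. The two vertical integrals are therefore equal.

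Up to the same factor, these integrals are the convolutions of $d$ and $d_1$, in the variable $\log t$, with a Gaussian of variance $2\tau$. Letting $\tau\downarrow0$ proves (10). In particular, $d(t)=O(t^{-1-\sigma})$.

**Step 2: improved decay.** We claim that, for every $\theta<2$,

$$\int_X^{2X}|d|=O(X^{1-\theta}).\tag{11}$$

Step 1 gives (11) for $\theta=1+\sigma$, which suffices if $\sigma\ge1$. Otherwise, suppose that (11) holds for some $\theta\in[1,2)$. On an interval $J$ of length $\ell$,

$$\int_J|d'|\le\frac4\ell\int_J|d|+\ell\operatorname*{osc}_Jd'.$$

Indeed, if $d'$ changes sign, then $|d'|\le\operatorname{osc}d'$. If it does not, then $\int_J|d|\ge\frac{\ell^2}4\inf_J|d'|$.

By convexity of $f$ and $\tilde f$, the variation of $d'$ on $[X,2X]$ is $O(1/X)$. Partitioning into intervals of length comparable to $X^{1-\theta/2}$ gives $\int_X^{2X}|d'|=O(X^{-\theta/2})$. By (9), the same bound holds for $E$. By (10), it holds for $d$. Thus (11) holds with $1+\theta/2$ in place of $\theta$, and iteration proves the claim.

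**Step 3: vanishing for large $z$.** For $t,t'\ge X$, equation (5) and the bound $|f'(z)|\le C/z$ give

$$\|e(t)-e(t')\|_\infty\le\frac CX\big(|t-t'|+\|e(t)-e(t')\|_\infty\big).$$

Hence both $z_n/(nt)$ and $n^{-1}dz_n/dt$ are $1+O(1/X)$, uniformly in $n$, for almost all $t\ge X$.

Choose $\theta\in(1,2)$ with $\zeta(\theta)<2$. Let $A$ be the integral of $|d(z)|z^{\theta-1}$ over $z\ge z_1|_{t=X}$. It is finite by Step 2. For large $X$, (8) gives $|d(z_1)|\le\sum_{n\ge2}|d(z_n)|$ when $t\ge X$. Multiply by $t^{\theta-1}$, integrate, and change variables in each term. This gives

$$A\le(1+O(1/X))(\zeta(\theta)-1)A.$$

So $A=0$ for large $X$.

**Step 4: downward continuation.** Let $h_0$ be the infimum of those $h$ for which $d(z_1(h'))=0$ for all $h'\ge h$. Suppose that $h_0>0$. By continuity, $d=0$ on $[z_1(h_0),\infty)$. For $h$ near $h_0$ we have $z_2(h)\ge z_1(h)+h>z_1(h_0)$. So all terms of (8) with $n\ge2$ vanish, and $d(z_1(h))=0$. This contradicts the definition of $h_0$.

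Hence $\tilde\psi=\psi$ on $[z_*,\infty)$. Since $\tilde F(1)=g(0+)=F(1)$, Lemma 3.5 shows that $\tilde z_*=z_*$ and that the functions are equivalent. ∎

### A.6 Proof of Lemma 4.3

Call $\psi$ a *profile* if it is continuous, concave and increasing on $[0,\infty)$, with $\psi(z)-\rho z\to0$. A profile arises through (3) from the bounded function $F(x)=\sup_{z\ge0}\{\psi(z)-xz\}$ on $[\rho,\infty)$. For a large constant $A$,

$$c(\mu)=\frac\mu\lambda\big(A+F(\lambda/\mu)\big),\qquad c(0)=0,$$

is a cost function, and $A$ only shifts $g$. It therefore suffices to find two profiles that have the same function $g$, satisfy $f=o(z^{-\sigma})$, and differ at arbitrarily large $z$.

For a profile, write $\phi=\psi^{-1}$ and $g^\circ=F(1)=\max_z(\psi(z)-z)$. Let $h(g)$, for $g>g^\circ$, be the inverse of $g(h)$. In the variables $y_q=\psi(z_q)$, recursion (4) becomes

$$y_1=g,\qquad\phi(y_q)=y_{q+1}+hq-g\quad(q\ge1).\tag{12}$$

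Fix $\beta$ with $\max(\sigma,\sigma^*/2)<\beta<\sigma^*$. By Lemma 4.1(1) and Hurwitz's theorem, $L$ has distinct zeros $s_1,s_2,\dots$ with $\operatorname{Re}s_i>\beta$ and $\operatorname{Im}s_i>0$.

We use a small parameter $a\in\mathbb R^{K+2}$. The integer $K$ is chosen in Step 5, and the objects constructed for $a=0$ do not depend on it.

**Step 1: profiles whose curves agree for large $h$.** Let $\mathcal B_\theta$ be the space of holomorphic functions on $\operatorname{Re}y>T$ with norm $\|k\|_\theta=\sup|y|^\theta|k(y)|$. Put $\mathcal Lk(y)=\sum_n\rho^{n-1}k(ny)$. By Lemma 4.1(2), $\mathcal L$ has an inverse on $\mathcal B_{2\beta}$, with norm bounded independently of $T$.

We prescribe

$$h=\frac{1-\rho}\rho(g+\Delta),\qquad\Delta=\rho(1-\rho)L(\beta)g^{-\beta},$$

and seek $\phi(y)=y/\rho+k(y)$. The recursion in (12) holds if

$$y_q=q(g+\Delta)+\sum_{n\ge q}\rho^{n-q+1}\big(\Delta-k(y_n)\big).\tag{13}$$

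Let $\|k\|_\beta<4$ and $\operatorname{Re}g>T$, with $T$ large. On the disc $|y-qg|\le q$, for $q\ge2$, Cauchy's estimate gives $|k'(y)|\le C|g|^{-\beta}/q$. Hence the equations (13) with $q\ge2$ define a contraction on the product of these discs, in the norm $\sup_q|y_q|/q$. The solution is holomorphic in $(g,k)$ and satisfies $|y_q-qg|\le Cq|g|^{-\beta}$.

With $y_1=g$, the equation for $q=1$ reads

$$\mathcal Lk(g)=L(\beta)g^{-\beta}+\mathcal Rk(g),\qquad\mathcal Rk(g)=\sum_{n\ge2}\rho^{n-1}\big(k(ng)-k(y_n)\big).$$

The estimates above give $\|\mathcal Rk\|_{2\beta}\le C$. By Cauchy's estimate in $k$, the map $\mathcal R$ is Lipschitz from the ball $\|k\|_\beta\le3$ to $\mathcal B_{2\beta}$, uniformly in $T$. Put

$$k_a^0(y)=y^{-\beta}+\sum_{i=1}^{K+2}a_i\big(y^{-s_i}+y^{-\bar s_i}\big).$$

Then $\mathcal Lk_a^0=L(\beta)y^{-\beta}$. The inclusion of $\mathcal B_{2\beta}$ in $\mathcal B_\beta$ has norm at most $T^{-\beta}$. So, for large $T$ and then small $a$, the map $k\mapsto k_a^0+\mathcal L^{-1}\mathcal Rk$ is a contraction of the ball. Its fixed point $k_a$ is analytic in $a$, is real on the real axis, and satisfies

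$$k_a(y)=k_a^0(y)+O(y^{-2\beta}).\tag{14}$$

The norm $\|k_a-y^{-\beta}\|_\beta$ is small. Cauchy's estimates therefore show that $\phi_a(y)=y/\rho+k_a(y)$ has $\phi_a'>0$ and $\phi_a''>0$ for real $y\ge2T$.

Extend $\psi_0=\phi_0^{-1}$ to a smooth profile with $\psi_0''<0$ and $\psi_0'(0)>1$. Join $\phi_a$ to $\phi_0$ by a smooth cutoff on $[2T,3T]$. We obtain a smooth family of profiles $\psi_a$ with $f_a=O(z^{-\beta})$. By Lemma 3.3, $h_a(g)=h_0(g)$ for all large $g$.

**Step 2: continuation to small $h$.** With $z_q=qt+e_q$ and $t=h/(1-\rho)$, the equations (4) for $q\ge1$ read

$$e_q=\rho t-g+\rho e_{q+1}-f_a((q+1)t+e_{q+1}).$$

By Cauchy's estimates, every derivative of $f_a$ in $(a,z)$ that has order $i$ in $z$ is $O(z^{-i})$. So this system is smooth in $(a,h,g,e)$, for $e\in\ell^\infty$. Its linearization in $e$ is $\xi\mapsto(\xi_q-\psi_a'(z_{q+1})\xi_{q+1})_q$, which is invertible because $\psi_a'(z_q)\to\rho$.

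By the implicit function theorem, solutions persist and vary smoothly with $(a,h,g)$. We call them *tail solutions*. A tail solution is unique by (7), has $\partial z_1/\partial h>0$, and gives an orbit exactly when $z_1=\phi_a(g)>0$.

For $\psi_0$, the gap $y_2-y_1=z_1-h$ is at least $\rho h$, and it tends to $z_*>0$ as $h\downarrow0$. So it has a positive infimum, which we denote by $10\eta$. In particular, $z_*\ge10\eta$.

Suppose that $h_a=h_0$ on $[G,\infty)$, where $G>g_0^\circ+\eta$. Put $G'=\max(G-\eta,g_0^\circ+\eta)$. For small $a$ and $g\ge G'-\eta/2$, let $z_q(a,g)$ be the tail solution for $\psi_a$ with parameters $(h_0(g),g)$. Add

$$\chi(g)\big(z_1(a,g)-\phi_a(g)\big)$$

to $\phi_a(g)$, where $\chi$ is smooth, vanishes below $G'-\eta/2$, and equals $1$ above $G'$.

This correction vanishes for $g\ge G$, and it vanishes identically for $a=0$. For small $a$ it therefore preserves $\phi_a'>0$ and $\phi_a''>0$. If $g\ge G'$, then $y_q>G$ for all $q\ge2$, so the tail solution is unaffected. It is now an orbit. Thus $h_a=h_0$ on $[G',\infty)$. After finitely many repetitions,

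$$h_a=h_0\quad\text{on }[g_0^\circ+\eta,\infty).\tag{15}$$

**Step 3: choice of a pair.** Let $z_a^\circ$ solve $\psi_a'(z)=1$. For small $a$,

$$\psi_a(z_a^\circ)=g_a^\circ+z_a^\circ>g_0^\circ+9\eta.$$

Add $\vartheta(y-g_a^\circ)$ to $\phi_a(y)$. Here $\vartheta(v)$ is a small fixed positive multiple of $\max(v,0)^{3/2}$, smoothly cut off so that it vanishes for $v\ge\eta/2$. This preserves $z_a^\circ$, $g_a^\circ$, (15) and the profile property. It also gives, uniformly in small $a$,

$$C^{-1}v^{-1/2}\le\phi_a''(g_a^\circ+v)\le Cv^{-1/2}\qquad(0<v\le3\eta).\tag{16}$$

Apply the Borsuk–Ulam theorem on the sphere $|a|=\varepsilon$ to the continuous map

$$a\mapsto\big(z_a^\circ,\ \psi_a(z_a^\circ),\ \dots,\ \psi_a^{(K-1)}(z_a^\circ)\big)\in\mathbb R^{K+1}.$$

Some pair $a,-a$ has the same image. Write $\psi=\psi_a$, $\tilde\psi=\psi_{-a}$ and $d=\tilde\psi-\psi$. These profiles share $z^\circ$ and $g^\circ$.

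Put $z_\flat=\phi_0(g_0^\circ+5\eta)$. On $[z_\flat,\infty)$, the function $d$ and its derivatives up to order $K$ are $O(\varepsilon)$. Taylor's theorem gives

$$|d^{(i)}(z)|\le C\varepsilon|z-z^\circ|^{K-2}\qquad(z\ge z_\flat,\ i=0,1,2).\tag{17}$$

From now on, constants are independent of small $\varepsilon$ and of $g\in(g^\circ,g_0^\circ+2\eta]$. Put $v=g-g^\circ$ and $h=h_a(g)$; both are bounded. Let $(z_q)$ be the orbit of $\psi$. It is smooth in $g$ by the implicit function argument of Step 2. Primes on $h$ and on sequences denote derivatives in $g$.

**Step 4: estimates for the orbit.** We prove that, for $q\ge1$,

$$v\le Ch^{2/3},\qquad0\le z_q'\le Cq,\qquad|z_q''|\le Cv^{-1/2}q^3,\qquad-\frac Cq\le z_q-z^\circ\le Cqv.\tag{18}$$

Let $Q\sim\pi$ be the stationary queue length under the optimal policy $x_q=\psi'(z_q)$. Put $m=\mathbb EQ$, so that $m\ge\rho/(1-\rho)$. Let $M$ be the largest $q$ with $z_q\le z^\circ$. Then $\pi$ increases up to $M$ and decreases afterwards.

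*The mean.* The function $F$ is smooth near $1$, with $F'(1)=-z^\circ$. Hence any stable policy whose ratios stay near $1$ satisfies

$$\overline F-F(1)\le z^\circ\pi(0)+C\sum_q\pi(q)(x_{q+1}-1)^2.$$

Apply this to the distribution proportional to $(q+q_0)^2e^{-q/\ell}$, with $q_0$ a large constant and $\ell\ge q_0$. The right side is $O(\ell^{-2})$, and the mean is $O(\ell)$. Taking $\ell=\max(q_0,h^{-1/3})$ gives $v\le Ch^{2/3}$. Since $hm\le v$, we also get $m\le Cv^{-1/2}$.

*The mode.* Put $w_q=z^\circ-z_q$ and $D(z)=g^\circ+z-\psi(z)$. On $[0,z^\circ]$, the function $D(z)$ is comparable to $(z-z^\circ)^2$. By (4),

$$w_q-w_{q+1}=v-hq+D(z_{q+1}).\tag{19}$$

For $q<M$, the numbers $U_q=w_q+\sqrt v$ therefore satisfy $U_q-U_{q+1}\le CU_qU_{q+1}$. Hence $1/U_M\le C(M+1)$. Since $z_{M+1}>z^\circ$, equation (4) gives $w_M\le v$. It follows that

$$m\le Cv^{-1/2}\le C'(M+1).\tag{20}$$

*The tail.* The ratios $x_q$ decrease. So, given $Q\ge q$, the variable $Q-q$ is stochastically smaller than $Q$. Summing $\mathbb E(Q-q)^+\le m\Pr(Q\ge q)$ over $q\ge1$ gives $\mathbb EQ^2\le2m^2+m$.

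For $q>M$, the largest atom of this conditional law is $\pi(q)/\Pr(Q\ge q)$. A law on $\mathbb Z_+$ with all atoms at most $1/B$ has mean at least $(B-1)/2$. Thus $\Pr(Q\ge q)\le(2m+1)\pi(q)$. Using (20), we obtain

$$\sum_{n\ge q}\pi(n)n^i\le Cm\,q^i\pi(q)\qquad(q>M,\ i=1,2).\tag{21}$$

*First derivatives.* Differentiate (4), multiply by $\pi(q)$, and sum. This gives $h'=1/m$ and

$$\pi(q)z_q'=\sum_{n<q}\pi(n)(1-n/m)=\sum_{n\ge q}\pi(n)(n/m-1)\ge0.$$

The first sum gives $z_q'\le q$ for $q\le M$. The second, with (21), gives $z_q'\le Cq$ for $q>M$.

*Location.* As $v\downarrow0$, each $w_q$ increases to a limit $w_q^*$. This limit is non-negative, because $M\to\infty$. By (19), $w_q^*-w_{q+1}^*\ge(w_{q+1}^*)^2/C$, so $w_q^*\le C/q$. Integrating the bounds on $z_q'$ gives the last assertion of (18).

Since $z_2$ increases with $g$, we also have $y_2\ge g^\circ+\phi(g^\circ)\ge g_0^\circ+9\eta$. So there is a fixed $\kappa>0$ with $z_q\ge z_\flat+\kappa$ for all $q\ge2$.

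*Second derivatives.* For $q\ge1$,

$$z_q''-x_{q+1}z_{q+1}''=qh''+\psi''(z_{q+1})(z_{q+1}')^2.\tag{22}$$

Here $\psi''(z_{q+1})$ is bounded, and $z_1''=\phi''(g)$. Summing against $\pi(q)$ gives $mh''=\pi(1)\phi''(g)+O(m^2)$. By (16) and (20), $|h''|\le Cv^{-1/2}$.

The right side of (22) is thus $O(v^{-1/2}q^2)$. For $q\le M$, solve (22) forward from $z_1''$, using the fact that the ratios involved are at least $1$. For $q>M$, solve it backward, using (20) and (21). Both cases give $|z_q''|\le Cv^{-1/2}q^3$. This proves (18).

**Step 5: matching the rest of the curve.** Write $X_q\prec B_q$ if $|X_q|\le CB_q(1+q\sqrt h)^C$. Since

$$qh^{2/3}=q^{-1/3}(q\sqrt h)^{4/3},$$

(18) gives $z_q-z^\circ\prec q^{-1/3}$. Take $K=3j+2$. Then (17) gives

$$d^{(i)}(z_q)\prec\varepsilon q^{-j}\qquad(q\ge2,\ i=0,1,2).\tag{23}$$

We construct a tail solution $\tilde z_q=z_q+\delta_q$ for $\tilde\psi$, with the same parameters $(h,g)$.

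Let $q_1$ be the least integer $q\ge2$ with $hq\ge v+\sqrt h$. Then $q_1\le C/\sqrt h$. For $q\ge q_1$ and either profile, the right side of (4) maps $[z^\circ,\infty)$ into $[z^\circ+\sqrt h,\infty)$. On the latter interval, $\tilde\psi'\le1-\sqrt h/C$. The contraction principle therefore gives $\tilde z_q\ge z^\circ+\sqrt h$ for $q\ge q_1$, at bounded distance from $z_q$.

Continue downward by (4), with the induction hypothesis that $|\delta_n|\le\kappa/n$ for $q<n<q_1$. Under this hypothesis, $z_n$ and $\tilde z_n$ are at least $\max(z_\flat,z^\circ-C/n)$ for all $n>q\ge1$. So the slopes $p_n$ in (7) are at most $1+C_0/n$, and at most $1-\sqrt h/C$ for $n\ge q_1$. Therefore

$$p_{q+1}\cdots p_{n-1}\le C(n/q)^{C_0}e^{-(n-q)\sqrt h/C}.\tag{24}$$

The same bound holds with $\tilde x_n=\tilde\psi'(\tilde z_n)$ in place of $p_n$.

The constant $C_0$ depends only on $\kappa$, $z^\circ$, the lower quadratic bound for $D$, and a bound for $\tilde\psi''$ on $[z_\flat,\infty)$. For small $\varepsilon$, these are controlled by their values at $a=0$. Thus $C_0$ can be chosen independently of $K$. We fix an integer $j>C_0+5$, which fixes $K$, and then take $\varepsilon$ small.

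By (24) and the inequality $1+n\sqrt h\le(1+q\sqrt h)(1+(n-q)\sqrt h)$, we have, for $i>C_0+1$,

$$Y_n\prec n^{-i}\quad\Longrightarrow\quad\sum_{n>q}p_{q+1}\cdots p_{n-1}Y_n\prec q^{1-i}.\tag{25}$$

Equations (7), (23) and (25) give $\delta_q\prec\varepsilon q^{1-j}$. For $q<q_1$, the factor $1+q\sqrt h$ is bounded. So $|\delta_q|\le\kappa/q$ for small $\varepsilon$, and the induction closes.

This tail solution is smooth in $g$, by Step 2. For fixed $g$, the sequences $\delta_q'$ and $\delta_q''$ are bounded. Both $\tilde x_q-x_q$ and $\tilde\psi''(\tilde z_q)-\psi''(z_q)$ are $\prec\varepsilon q^{1-j}$ for $q\ge2$. Subtracting the differentiated recursions gives

$$\delta_q'=\tilde x_{q+1}\delta_{q+1}'+(\tilde x_{q+1}-x_{q+1})z_{q+1}'.$$

By (18) and (25), $\delta_q'\prec\varepsilon q^{3-j}$. Likewise, $\delta_q''=\tilde x_{q+1}\delta_{q+1}''+Y_{q+1}$, where

$$Y_n=(\tilde x_n-x_n)z_n''+\big(\tilde\psi''(\tilde z_n)-\psi''(z_n)\big)(z_n')^2+\tilde\psi''(\tilde z_n)\,\delta_n'(2z_n'+\delta_n').$$

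Thus $Y_n\prec\varepsilon v^{-1/2}n^{4-j}$. Applying (25) once more and taking $q=1$, we obtain

$$|\delta_1|+|\delta_1'|\le C\varepsilon,\qquad|\delta_1''|\le C\varepsilon v^{-1/2}.\tag{26}$$

Define $\hat\phi(g)=\tilde z_1(g)=\phi(g)+\delta_1(g)$ on $(g^\circ,g_0^\circ+2\eta]$. By (16) and (26), for small $\varepsilon$ this function is convex, and both it and its derivative are bounded below by a positive constant. By (15), it equals $\phi_{-a}$ on $[g_0^\circ+\eta,g_0^\circ+2\eta]$.

Extend $\hat\phi$ by $\phi_{-a}$ to the right, and along its tangent at $g^\circ$ to the left until it reaches $0$. Its inverse $\hat\psi$ is a profile, equal to $\tilde\psi$ on $[z_\flat,\infty)$. For every $g>g^\circ$, the tail solution for $\tilde\psi$ with parameters $(h_a(g),g)$ is an orbit of $\hat\psi$. By Lemma 3.3, $\hat\psi$ and $\psi$ have the same $g(h)$ for all $h>0$.

Finally, (14) gives

$$k_a-k_{-a}=2\sum_ia_i(y^{-s_i}+y^{-\bar s_i})+O(y^{-2\beta}).$$

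The finite sum is not $O(y^{-2\beta})$, since its Mellin transform over $[T,\infty)$ has a pole with real part at most $\sigma^*<2\beta$. So $\psi$ and $\hat\psi$ differ at arbitrarily large $z$. The corresponding cost functions therefore differ in every neighbourhood of $r$. ∎

### A.7 Proof of Proposition 6.1

The surface determines $G(h,\nu)=\inf(\overline C-\nu\overline U+h\overline Q)$ for all $h,\nu>0$. For $x\ge0$, put

$$F_\nu(x)=\min\{x\,c(\mu)-\nu\,u(x\mu):0\le\mu\le r,\ x\mu\le r_a\}.$$

In the variables $(x,\lambda)$, with $\lambda=x\mu$, both the objective and the feasible set are convex. It follows that $F_\nu$ is convex. It is also bounded, continuous and non-increasing, with $F_\nu(0)=0$. Every policy satisfies $\overline C-\nu\overline U\ge\overline{F_\nu}$.

If $F_\nu(1)=0$, then $F_\nu\equiv0$ and $G(\cdot,\nu)\equiv0$.

Otherwise $F_\nu(x)<0$ for all $x>0$, so the largest minimizer $\mu_x$ is positive. The marginal quantity $c'(\mu)-\nu u'(x\mu)$ is non-decreasing in $x$, and the feasible interval for $\mu$ shrinks as $x$ grows. Hence $\mu_x$ is non-increasing. Similarly, $c'(\lambda/x)-\nu u'(\lambda)$ is non-increasing in $x$, and the feasible interval for $\lambda$ grows. Hence $x\mu_x$ is non-decreasing. Set $\mu_0=r$.

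Every admissible sequence $(x_q)$ is then realized by admissible rates with $\overline C-\nu\overline U=\overline{F_\nu}$. So $G(\cdot,\nu)$ is the function $g$ of the common form for $F_\nu$, with $\rho=0$.

The value $G(0+,\nu)=F_\nu(1)$ distinguishes the two cases. By Lemmas 3.4 and 4.2, the surface therefore determines $F_\nu$ on $[0,1]$ for every $\nu>0$.

Let $0<x\le\min(1,r_a/r)$. As $\nu\to\infty$, we have $-F_\nu(x)/\nu\to u(xr)$. This determines $u$ on $[0,\min(r,r_a)]$. For one such $x$, the function $\nu\mapsto-F_\nu(x)$ is the Legendre transform of the continuous, increasing, convex function $w\mapsto x\,c(u^{-1}(w)/x)$ on $[0,u(xr)]$. That function is thus determined, and so is $c$ on $[0,r]$. ∎
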